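# Tight Dependence on LP Size for Tuning PDLP's Smoothing Parameter at a Fixed Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasad and Sharma bounded the pseudo-dimension of tuning the LP solver PDLP. Their bound is linear in the LP size for the primal-weight smoothing parameter $\theta$ and quadratic for the preconditioning parameter $\alpha$. We determine the true dependence on size for $\theta$, working as they do in exact arithmetic and without presolve. For LPs with at most $N$ variables and constraints, any tolerance at most $1/2$, and any fixed budget of $H\ge10$ iterations, the pseudo-dimension is $\Theta(\log^2N)$. This separates PDLP from vanilla PDHG, for which it is $O(\log N)$. More precisely, it is $\Theta(H^{0.3}\log^2N)$ whenever $\log N\ge CH^{1.7}$ for an absolute constant $C$, and in this range we also determine the sample complexity of uniform convergence. The lower bound holds for $\alpha$ too, and is tight for $\alpha$ on LPs with boundedly many types of entries, rows and columns after Ruiz scaling. The second logarithm comes from the adaptive line search, which can read $\Omega(\log N)$ new bits of the parameter with each rejected trial. If the step-size counter also counts rejected trials, the answer at a fixed budget becomes $\Theta(\log^{17/7}N)$.

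## 1 Introduction

First-order methods have extended linear programming (LP) to instances that are too large to factorize. The leading example is PDLP [1], together with its GPU version cuPDLP [13]. These solvers add preconditioning, a line search, restarts and primal weight updates to the primal-dual hybrid gradient (PDHG) method [4].

Prasad and Sharma [16] asked how many training instances are needed to tune PDLP. Suppose LPs have at most $N$ variables and constraints in total, runs have at most $H$ iterations, and $\kappa$ bounds the logarithm of the spectral norm of the constraint matrix. Their pseudo-dimension bounds are then

- $O(H\log(HN))$ for the step size and primal weight of PDHG;
- $O(H^{4.6}\kappa^2+H^{2.3}\kappa N)$ for the smoothing parameter $\theta$ of PDLP;
- $O((N+H^{2.3}\kappa)^2)$ for its Pock–Chambolle parameter $\alpha$.

The dependence on $N$ is exponentially worse for PDLP than for PDHG, and PDLP is designed for very large $N$. In this paper we show that for $\theta$ almost all of this gap can be removed, and that exactly one extra logarithm cannot.

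**Our contributions.** In Section 3 we prove the upper bound
$$O\big(H^{0.3}\log^2N+H^2\log(HN)\big)$$
for tuning $\theta$. It does not depend on the magnitudes of the data. The same bound holds for $\alpha$ when the Ruiz-scaled matrix has boundedly many types of entries, rows and columns, as in transportation problems.

Section 4 contains the main result. For $H\ge10$, $N\ge H^C$ and tolerance at most $1/2$, we prove the lower bound
$$\Omega(H^{0.3}\log^2N)$$
for each of $\theta$ and $\alpha$, with the other at its default value. It applies to the whole algorithm, including preconditioning, averaging and restarts. The shattered LPs are feasible and bounded, and they differ only by a permutation of the objective vector. Each one either stops within $H/2$ iterations or uses all $H$. Hence, when $\log N\ge CH^{1.7}$, uniform convergence to an error $\varepsilon$ below a small constant times $H$ takes $\Theta(H^{2.3}\log^2N/\varepsilon^2)$ samples.

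The exponent $0.3$ is the damping exponent in PDLP's line search, and the answer is sensitive to that routine. At a fixed budget, the pseudo-dimension for $\theta$ becomes $\Theta(\log^{17/7}N)$ if the routine's counter advances on rejected trials. It falls to $O(\log N)$ if the initial step size is $1/\|K\|_2$ instead of $1/\|K\|_\infty$.

**Related work.** We know of no published lower bound for tuning PDLP. Appendix A discusses lower bounds for other tuning problems and the origins of our techniques.

## 2 Problem Formulation and Background

An LP minimizes $c^\top x$ over a box $X=[\ell,u]$, subject to $(Kx)_j\ge q_j$ for some rows $j$ and $(Kx)_j=q_j$ for the others. Let $Y$ be the set of dual vectors that are nonnegative on the inequality rows. Let $\mathcal X_N$ be the set of LPs with at most $N$ rows and columns in total, none of them zero.

**PDHG.** A step with step size $\eta$ and primal weight $\omega$ is
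$$x'=\operatorname{proj}_X\big(x-\tfrac\eta\omega(c-K^\top y)\big),\qquad y'=\operatorname{proj}_Y\big(y+\eta\omega(q-K(2x'-x))\big).\tag{1}$$

**PDLP.** We study the algorithm of [13, 16], which has four parts.

*Preconditioning.* Each of ten Ruiz rounds simultaneously divides every row and column of $K$ by the square root of its largest absolute entry. A Pock–Chambolle round then divides row $j$ by $\|K_{j,\cdot}\|_{2-\alpha}^{1/2}$ and column $i$ by $\|K_{\cdot,i}\|_\alpha^{1/2}$. The other data are rescaled to give an equivalent LP, on which the remaining parts run.

*Initialization.* Set $x=y=0$, $\eta=1/\|K\|_\infty$ and $\omega=\|c\|_2/\|q\|_2$. If either of the last two norms is below $10^{-12}$, set $\omega=1$.

*Line search.* A *trial* computes (1), sets $\Delta x=x'-x$ and $\Delta y=y'-y$, and forms
$$\bar\eta=\frac{\omega\|\Delta x\|_2^2+\|\Delta y\|_2^2/\omega}{2\Delta y^\top K\Delta x},\qquad \eta'=\min\big\{(1-(k+1)^{-0.3})\bar\eta,\ (1+(k+1)^{-0.6})\eta\big\}.\tag{2}$$
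Here $\bar\eta=\infty$ if the denominator is not positive. The trial is accepted if $\eta\le\bar\eta$, and the next trial uses $\eta'$ in either case. An *iteration* consists of the trials up to and including an accepted one.

*Restarts.* A restart moves to the current iterate or to the average of the current inner loop (Appendix B). Let $d_x,d_y$ be the primal and dual distances from the previous starting point. If both exceed $10^{-12}$, the weight becomes $(d_y/d_x)^\theta\omega^{1-\theta}$.

The parameters range over $\theta\in[0,1]$ and $\alpha\in(0,2)$, with defaults $\theta=1/2$ and $\alpha=1$.

In [13, 16], the counter $k$ in (2) counts iterations. Some implementations of this line search count all trials instead [12]. We treat both versions and put
$$D=\begin{cases}H^{0.3}\log N&\text{for the iteration counter,}\\ (\log N)^{10/7}&\text{for the trial counter.}\end{cases}$$
We start $k$ at $1$, since $k=0$ would make the damping factor in (2) zero.

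**Generalization.** Let $u_{\theta,\alpha}$ map an LP to the first iteration that passes the termination test, capped at $H$. Define
$$\mathcal U_\theta=\{u_{\theta,1}:\theta\in[0,1]\},\qquad \mathcal U_\alpha=\{u_{1/2,\alpha}:\alpha\in(0,2)\}.$$
The pseudo-dimension $\operatorname{Pdim}(\mathcal U)$ is the largest number of instances, each given a threshold, on which $\mathcal U$ realizes every above/below pattern.

As in [16], the *sample complexity* is the number of samples needed so that, for every distribution, all empirical means are within $\varepsilon$ of their expectations with probability $1-\delta$. It is $O((H/\varepsilon)^2(\operatorname{Pdim}(\mathcal U)+\log(1/\delta)))$ [11].

## 3 Tuning PDLP with Polylogarithmic Dependence on Size

We first bound the number of trials in an entire run.

**Lemma 3.1.** *The first $H$ iterations on an LP in $\mathcal X_N$ contain $O(H+D)$ trials.*

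*Proof.* Let $K$ be the preconditioned matrix. The numerator of $\bar\eta$ is at least $2\|\Delta x\|_2\|\Delta y\|_2$, so $\bar\eta\ge1/\|K\|_2$, as noted in [1]. Every rejected trial therefore has $\eta\|K\|_2>1$. Initially $\eta\|K\|_2\le N$.

The acceptances together multiply $\eta$ by at most $\exp(\sum_{i\le H}(i+1)^{-0.6})\le\exp(2.5H^{0.4})$. Each rejection multiplies it by at most $\exp(-(k+1)^{-0.3})$. If a $J$-th rejection occurs at counter value $k$, it follows that
$$(J-1)(k+1)^{-0.3}\le\ln N+2.5H^{0.4}.\tag{3}$$
We have $k\le H$ for the iteration counter and $k\le H+J$ for the trial counter. In both cases $J=O(H+D)$. ∎

We use two standard counting results. In both, $s,\Delta,d\ge2$.

- **Sign patterns** [18, 6]. A list of $s$ polynomials of degree at most $\Delta$ in $d$ real variables realizes at most $(s\Delta)^{O(d)}$ sign vectors in $\{-,0,+\}^s$.
- **Components** [9; 5, Section 3]. Consider $s$ polynomials of degree at most $\Delta$ in $d$ real variables and in $r$ fixed exponentials of affine functions of those variables. A set defined by prescribing their signs has at most $2^{O(r^2)}(s\Delta d)^{O(d+r)}$ connected components.

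**Definition 3.2.** An LP has *at most $p$ profiles* if its matrix after Ruiz scaling has at most $p$ distinct nonzero absolute values, and its rows and columns give at most $p$ distinct multisets of nonzero absolute values.

A transportation problem, for example, has at most three profiles.

**Lemma 3.3.** *Fix an LP in $\mathcal X_N$, and let $B\ge H$ bound the number of trials. Either vary $\theta$ and set $p=0$, or vary $\alpha$ and assume at most $p\le N^2$ profiles. Then the iteration count is piecewise constant with $Z$ pieces, where*
$$\log Z=O\big(((H+p)^2+B)\log(NB)\big).$$

*Proof.* The *record* of a run lists the signs of all comparisons it makes. This includes comparisons inside projections, positive parts and absolute values. Norms are compared through their squares. For the initial step size, we record only the first row or entry that attains $\|K\|_\infty$.

*Counting records.* Let $v$ be a vector of $W=O(H+p)$ formal variables. They stand for:

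- the accepted step sizes and the reciprocals of their inner-loop sums;
- the primal weights and their reciprocals;
- when $\alpha$ varies, the $O(p)$ Pock–Chambolle scaling factors and their reciprocals.

Given the record so far, every iterate and average is a polynomial in $v$. Its degree is $O(H)$, because each iteration adds $O(1)$ to the degree.

Fix the record before some iteration, and suppose this iteration makes $b$ trials. Treat their step sizes as $b$ more free variables. The record of the iteration can then be revealed in $O(1)$ rounds. The first round covers all its primal projections, and the second covers all its dual projections. The remaining rounds cover the comparisons in (2) and the restart, termination and weight-update tests.

Given the earlier rounds, each round asks for the signs of $O(Nb)$ polynomials of degree $O(H)$ in $W+b$ variables. So there are $(NB)^{O(W+b)}$ possibilities. There are $2^{O(B)}$ ways to allocate trials to iterations and $O(N^2)$ records of the initialization. The total number of records is therefore $(NB)^{O(HW+B)}$.

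*Counting intervals for one record.* Fix a record. Impose its sign conditions, and add equations that tie the formal variables to the parameter. The reciprocals, the initialization and the updates (2) are polynomial conditions of degree $O(H)$. A weight update is expressed by
$$\omega=e^a,\qquad e^{2t}d_x^2=d_y^2,\qquad a'=\theta t+(1-\theta)a,\qquad\omega'=e^{a'}.$$
The scaling factor of a column with nonzero absolute entries $\lambda_j$ is $e^g$, where
$$g'=-2\alpha g,\qquad e^{g'}=\textstyle\sum_je^{\alpha\ln\lambda_j}.$$
Rows are treated in the same way with $2-\alpha$.

These conditions determine the auxiliary variables in execution order. Their solution set thus projects exactly onto the parameters that produce the record. The system has $O(W+B)$ variables, $O(H+p)$ exponentials and $(NB)^{O(1)}$ conditions. Its projection therefore consists of at most $2^{O((H+p)^2)}(NB)^{O(W+B)}$ intervals. The record determines the iteration count, so multiplying the two counts proves the lemma. ∎

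**Theorem 3.4 (Upper bounds).** *On $\mathcal X_N$,*
$$\operatorname{Pdim}(\mathcal U_\theta)=O\big(D\log N+H^2\log(HN)\big).$$
*On the LPs in $\mathcal X_N$ with at most $p$ profiles,*
$$\operatorname{Pdim}(\mathcal U_\alpha)=O\big(D\log N+(H+p)^2\log(HN)\big).$$
*If the initial step size is changed to $1/\|K\|_2$, then $\operatorname{Pdim}(\mathcal U_\theta)=O(H^2\log(HN))$.*

*Proof.* Shattering $d$ instances with one real parameter requires $2^d\le dZ$, so $d=O(\log Z)$. Apply Lemma 3.3 with $B=O(H+D)$. The resulting term $D\log H$ is at most $D\log N$ when $H\le N$, and is $O(H\log H)$ otherwise. With the modified initial step size, $\ln N$ disappears from (3), so $B=O(H)$. ∎

## 4 Lower Bounds for Tuning PDLP Parameters

The term $D\log N$ charges $\log N$ bits to every trial of the line search. All trials in an iteration start from the same point and pass only one number to each other, so this charge may look wasteful. We show that it is necessary.

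**Theorem 4.1 (Lower bound for tuning $\theta$ or $\alpha$).** *There is an absolute constant $C$ with the following property. Let $H\ge10$, $N\ge H^C$ and $0<\varepsilon_{\mathsf{tol}}\le1/2$. Then there are an integer $h\le H/2$ and $d=\Omega(D\log N)$ LPs in $\mathcal X_N$ on which each of $\mathcal U_\theta$ and $\mathcal U_\alpha$ realizes every vector in $\{h,H\}^d$.*

*These LPs are feasible and bounded, have at most four profiles, and share $K,q,\ell,u$. Their objective vectors are permutations of one another.*

*Proof sketch.* The full proof is in Appendix C. Repeating constraints makes the initial step size exceed $1/\|K\|_2$ by a power of $N$. We arrange that the parameter affects the run only through the first primal weight update. The primal iterate then rests while the dual iterate moves along a line, until some reduced costs become negative at iteration $h=\Theta(H)$.

In that iteration, each trial point is a piecewise linear function of one scalar $z$, which is proportional to the trial step size. We design this function so that trials are narrowly rejected. The search then passes through $J=\Omega(D)$ windows of values of $z$. Each window contains $M=N^{\Omega(1)}$ cells, and the update (2) stretches each cell over the whole next window. The parameter can therefore select any one cell in every window.

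The objective vector marks a set of cells without changing the search in the unmarked ones. A trial in a marked cell is accepted and passes the termination test. If no selected cell is marked, the run stalls until the budget is exhausted. Marking the cells of one window according to one bit of their index gives $J\log_2M$ shattered instances. ∎

The lower bound also applies to tuning $(\theta,\alpha)$ jointly. Combining it with Theorem 3.4 gives tight bounds.

**Theorem 4.2 (Tight bounds).** *Let $\mathcal U$ be $\mathcal U_\theta$ on $\mathcal X_N$, or $\mathcal U_\alpha$ on the LPs in $\mathcal X_N$ with at most $p$ profiles, for a constant $p\ge4$. Suppose $H\ge10$, $0<\varepsilon_{\mathsf{tol}}\le1/2$ and $\log N\ge CH^{1.7}$. Then*
$$\operatorname{Pdim}(\mathcal U)=\begin{cases}\Theta(H^{0.3}\log^2N)&\text{for the iteration counter,}\\ \Theta(\log^{17/7}N)&\text{for the trial counter.}\end{cases}$$
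*For a sufficiently small constant $\delta$ and all sufficiently small $\varepsilon/H$, the sample complexity is $\Theta((H/\varepsilon)^2\operatorname{Pdim}(\mathcal U))$.*

*Proof.* In this range $H^2\log(HN)=O(D\log N)$, so Theorems 3.4 and 4.1 match.

For the sample complexity, draw $\nu$ samples uniformly from the $d$ instances of Theorem 4.1. Some parameter has cost $H$ on the overrepresented instances and cost $h$ on the others. Its error is $(H-h)V\ge HV/2$, where $V$ is the total variation distance between the empirical and uniform distributions.

The standard estimates for binomial deviations give $\mathbb EV=\Omega(\min\{1,\sqrt{d/\nu}\})$ and $\mathbb EV^2\le\min\{1,d/\nu\}$. By the Paley–Zygmund inequality, $V\ge\mathbb EV/2$ with constant probability. Hence $\nu=\Omega((H/\varepsilon)^2d)$ is necessary. The matching upper bound was stated in Section 2. ∎

## 5 Conclusions and Future Research

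At any fixed budget of at least ten iterations, tuning PDLP's smoothing parameter has pseudo-dimension $\Theta(\log^2N)$. The linear dependence on size in [16] can thus be improved exponentially, but not to the level of PDHG.

The lower bound is an asymptotic worst-case statement. It uses high-precision parameters, as well as repeated rows and fixed variables that presolve would remove. It would be useful to know whether it survives presolve.

Two other questions remain. Our bounds do not determine the dependence on $H$ when $\log N$ is small compared with $H^{1.7}$. We also have no polylogarithmic upper bound for $\alpha$ when the number of profiles is unrestricted.

## Appendix A: Additional Related Work

**Lower bounds in data-driven algorithm design.** The framework is due to Gupta and Roughgarden [7]. Lower bounds for general structured losses appear in [10, 15]. The closest result is due to Sharma [17], who shatters $\Omega(H\log k)$ instances with the step size of gradient descent. His objectives are piecewise quadratic and possibly discontinuous, with $O(H+k)$ boundaries. That bound has one logarithm of the instance size per iteration. Our instances are linear programs, and a single iteration yields a squared logarithm.

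**Techniques.** Reading the digits of a parameter with an expanding map is the bit-extraction method of [3, 2]. What is new here is its realization in the rejected trials of a line search. In the upper bound, counting sign patterns layer by layer follows [3], and using auxiliary variables in Khovanskii's bound follows [8]. Amortizing backtracking steps is standard [14]. The first bound on PDLP's line search in the tuning setting is in [16], and allows $O(H^{2.3}\kappa)$ trials in total.

## Appendix B: Omitted PDLP Details

**Termination.** Let $\mathtt{pfeas}$ be the Euclidean norm of the constraint violations. Let $\lambda$ be $c-K^\top y$, with positive entries zeroed where $\ell_i=-\infty$ and negative entries zeroed where $u_i=\infty$. Put
$$\mathtt{dfeas}=\|c-K^\top y-\lambda\|_2,\qquad \mathtt{dual}=q^\top y+\min_{x'\in X}\lambda^\top x',\qquad\mathtt{gap}=|\mathtt{dual}-c^\top x|.$$
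An iterate passes the test if, in the original data,
$$\mathtt{pfeas}\le\varepsilon_{\mathsf{tol}}(1+\|q\|_2),\quad\mathtt{dfeas}\le\varepsilon_{\mathsf{tol}}(1+\|c\|_2),\quad\mathtt{gap}\le\varepsilon_{\mathsf{tol}}(1+|\mathtt{dual}|+|c^\top x|).$$

**Restarts.** In the preconditioned data, let
$$\mathtt{kkt}^2=\omega^2\mathtt{pfeas}^2+\mathtt{dfeas}^2/\omega^2+\mathtt{gap}^2.$$
The *candidate* is the step-size-weighted average of the current inner loop, unless the current iterate has strictly smaller KKT error. In that case it is the current iterate.

A *KKT restart* occurs if the candidate's error is at most $0.2$ times the error at the start of the inner loop. It also occurs if the error is at most $0.8$ times that value and exceeds the previous candidate's error. A *scheduled restart* occurs when the inner loop contains at least a $0.36$ fraction of all iterations so far, or reaches its length limit $T$. Either kind of restart moves to the latest candidate [13].

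**Conventions.** The upper bounds allow any inner and outer loop limits $T,S$, so they cover the setting of [16] with $H=ST$. The lower bound allows any $T$ and assumes $S\ge H$, so that only the budget cuts off a run.

The proofs also cover the following variants.

- The norm $\|K\|_\infty$ may be the largest absolute entry or the largest absolute row sum.
- The denominator in (2) may carry an absolute value.
- Scheduled restarts may follow any rule that depends only on the loop counters and restarts after iteration 1. This includes the reversed inequality printed in [16].

## Appendix C: Proof of Theorem 4.1

Let $M\ge H$ be a power of two that exceeds a large absolute constant, and put $\zeta=1/M$. The notation $o(1)$ refers to $M\to\infty$. We construct LPs of size $O(M^{60})$.

### Step 1: The iteration $h$

Put $\gamma_1=1$ and $\gamma_{k+1}=(1+(k+1)^{-0.6})\gamma_k$. Consider a run that has only scheduled restarts. Set $\beta_1=0$, and for $k\ge2$ set $\beta'_k=\beta_{k-1}+\gamma_k$. If iteration $k$ ends an inner loop, let $\beta_k$ be the $\gamma$-weighted average of the $\beta'_i$ in that loop. Otherwise let $\beta_k=\beta'_k$.

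Let $E_k=\gamma_2+\dots+\gamma_k$. Within each loop, $\sum_i\gamma_i\sum_{l\le i}\gamma_l\ge\frac12(\sum_i\gamma_i)^2$. Hence $E_k/2\le\beta_k\le E_k$. For $k_0=\lfloor H/10\rfloor$ we have $E_{k_0}\le k_0\gamma_{k_0}$, so
$$\beta_{4k_0}\ge\tfrac12(E_{k_0}+3k_0\gamma_{k_0})\ge E_{k_0}+k_0\ge\max_{k\le k_0}\beta_k+k_0.$$
The running maximum therefore jumps by at least $1/3$ at some index $h-1\in(k_0,4k_0]$. Writing $\beta=\beta_{h-1}$, we obtain
$$\max\{3,H/10\}\le h\le H/2,\qquad \beta\ge\beta_k+\tfrac13\quad(1\le k\le h-2).\tag{4}$$

### Step 2: Windows and cells

Let $\delta_j=(h+1)^{-0.3}$ for the iteration counter, and $\delta_j=(h+j)^{-0.3}$ for the trial counter. Then $\delta_j\le2/3$. The $j$-th trial of iteration $h$ will have damping factor $1-\delta_j$.

Let $J\le M$ be the largest integer with $\sum_{j\le J}\delta_j\le\frac14\ln M$. For the two counters, respectively,
$$J=\Omega(H^{0.3}\log M)\qquad\text{and}\qquad J=\Omega(\log^{10/7}M).\tag{5}$$

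Set $z_1=1$ and $z_{j+1}=(1-\delta_j)(1-6\zeta)z_j$. Since $1-\delta_j\ge e^{-2\delta_j}$, we have $z_J\ge e^{-7}M^{-1/2}\ge1/M$. The *windows* $I_j=[z_j,(1+\zeta)z_j]$, for $j\le J$, are disjoint. Put $\Delta_j=\zeta z_j/(2M+1)$, so that $M^{-3}/3\le\Delta_j\le\zeta^2$. The *cells* of $I_j$ are
$$C_{j,d}=[z_j+(2d+1)\Delta_j,\ z_j+(2d+2)\Delta_j],\qquad0\le d<M.$$

Define
$$F(a,f)=\frac{(1-2a)^2+4f^2}{2a(1-2a)-4f^2},\qquad a_0=\frac1{4-16\zeta}.$$
Then $F(a_0,0)=1-8\zeta$ and $F(a_0,1/5)>4$. On $[0,1/5]$, the function $F(a_0,\cdot)$ is increasing and $O(1)$-Lipschitz. So there is an integer multiple $\epsilon_j$ of $\Delta_j$ in $(0,1/5)$ with
$$1-3\zeta\le F(a_0,\epsilon_j)\le1-2\zeta.\tag{6}$$
Since $F(a_0,f)\ge F(a_0,0)+16f^2$ on this interval, $\epsilon_j=O(\sqrt\zeta)$.

### Step 3: The instances

There is one LP for each set $\Sigma$ of *marked* cells. Every variable that is not fixed is either *active* or *parked*, and this affects only its cost.

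**Gates.** A *gate* is a variable with lower bound $0$, an upper bound, and a sign. Let $g$ be an endpoint of a cell of $I_j$. A *positive tent* at $g$ consists of two positive gates with upper bound $g$, and two negative gates with upper bounds $g\pm\Delta_j$. If each gate equals the minimum of $z\ge0$ and its upper bound, their signed sum is
$$2\min\{z,g\}-\min\{z,g-\Delta_j\}-\min\{z,g+\Delta_j\}=(\Delta_j-|z-g|)^+.$$
A *negative tent* has the signs reversed. For each cell of $I_j$ we include the following tents.

- At its right endpoint, there are $\epsilon_j/\Delta_j$ active positive tents.
- At each of its endpoints, there are three groups of $\lfloor1/(10\Delta_j)\rfloor$ tents. The first group is positive and active. The second is positive, and is active exactly when the cell is marked. The third is negative, and is active exactly when the cell is unmarked.

Let $f_\Sigma(z)$ be the signed sum over all active gates. By construction:

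- **(G1)** $f_\Sigma(z)=0$ for $z\le z_J$ and for $z\ge2$.
- **(G2)** On an unmarked cell of $I_j$, $f_\Sigma$ rises linearly from $0$ to $\epsilon_j$.
- **(G3)** On a marked cell, $f_\Sigma=1/5+o(1)$.
- **(G4)** The multiset of upper bounds of the active gates does not depend on $\Sigma$. All these bounds are at most $2$.

**Main block.** Its columns have the types $A_0,A_+,A_-$ given in the table below. Its variables are:

- the gates, with columns $A_\pm$ according to sign;
- an active *base variable* in $[0,a_0]$, with column $A_0$;
- three parked variables in $[0,Q]$, with columns $A_0,A_+,A_-$;
- two variables fixed at a large value $P$, with columns $A_0$ and $-A_0$.

The number $n$ of these variables is even, and $M\le n=O(M^5)$. Put $R=n^{12}$, $R'=n^8$, $Q=8n$ and $m=3R+R'$. The constraints are the $m$ equations $Ax=b$, each multiplied by the factor shown.

| Row type | Number | $A_0$ | $A_+$ | $A_-$ | $b$ | Factor | $\mu$ |
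|---|---|---|---|---|---|---|---|
| 1 | $R$ | $1$ | $1$ | $-1$ | $1$ | $1$ | $1$ |
| 2 | $2R$ | $1$ | $-1$ | $1$ | $1$ | $2^{-1024}$ | $1/2$ |
| 3 | $R'$ | $1$ | $1$ | $1$ | $Q$ | $1$ | $1$ |

On $\mathbb R^m$ we use the inner product $\langle y,y'\rangle=\sum_j\mu_jy_jy'_j$ and its norm $\|\cdot\|$. Then
$$\langle A_\pm,b\rangle=G:=8n^9,\qquad\langle A_0,b\rangle=2R+G=\Lambda G,\qquad\Lambda:=1+n^3/4.$$

Let $s_1=1$ if $\|\cdot\|_\infty$ is the largest entry, and $s_1=1/n$ if it is the largest row sum. Define
$$\chi(\alpha)=\Big(\frac m{R+R'+2^{1-\alpha}R}\Big)^{1/\alpha},\qquad w(\theta,\alpha)=\Big(\frac{s_1\|b\|}{P\sqrt{2+n\chi(\alpha)}}\Big)^\theta,\qquad w_*=w(\tfrac12,1).$$
An active variable with column $A_i$ costs $s_1(1+w_*\beta)\langle A_i,b\rangle$. Parked variables cost $4R$, and the two fixed variables cost $1$. Changing $\Sigma$ only permutes $c$.

**Auxiliary block.** Add $n$ variables $\xi_i$ of cost zero, fixed at $P/\sqrt\Gamma$. Add $m$ copies of the slack inequality
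$$\textstyle\Gamma\sum_i(-1)^i\xi_i\ge-\sqrt\Gamma\,Q_0.$$
Choose $Q_0>0$ and then $\Gamma>0$ so that
$$\|b\|^2+mQ_0^2=\|c\|_2^2,\qquad\varepsilon_{\mathsf{tol}}(1+\|q\|_2)=0.65\sqrt R.\tag{7}$$
The first choice is possible because $\|c\|_2\ge4R>\|b\|$. The second is possible because $\varepsilon_{\mathsf{tol}}\le1/2$ and the main block contributes at most $1.01R$ to $\|q\|_2^2$. Neither choice depends on $\Sigma$.

All variables are bounded. To get a feasible point, set the three extra parked variables to $1,(Q-1)/2,(Q-1)/2$ and the other unfixed variables to zero. The size of the LP is $2(n+m)=O(M^{60})$.

### Step 4: Preconditioning and the first iteration

We use only $\alpha\in[1,3/2]$. Each Ruiz round leaves the main columns unscaled and takes the square root of each row factor. After ten rounds, main row $j$ is therefore $\mu_jA_{j,\cdot}$. The auxiliary block acquires entries $\pm1$, right-hand side $-Q_0$ and variables fixed at $P$. So there are four profiles.

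Put $e_x=(R+R'+2^{1-\alpha}R)^{1/(2\alpha)}\in[1,\sqrt m]$ and $e_y=n^{1/(4-2\alpha)}\in[1,n]$. After Pock–Chambolle scaling, the main matrix is $\operatorname{diag}(\sqrt\mu)A/(e_xe_y)$. The auxiliary entries have absolute value $1/(e_xe_y\sqrt\chi)$, where $\chi\ge1$.

Write the preconditioned main iterates as $e_xx$ and $e_y\operatorname{diag}(\sqrt\mu)y$, so that $x$ is in the original coordinates. Normalize the step size and weight by $s=\eta/(e_xe_y)$ and $w=\omega e_x/e_y$. Then (1) becomes
$$x_i'=\operatorname{proj}\big(x_i-\tfrac sw(c_i-\langle A_i,y\rangle)\big),\qquad y'=y+sw\,r,\qquad r=b-A(2x'-x).\tag{8}$$
Initially $s=s_1$. The preconditioned $c$ and $q$ have norm at least $1$, so (7) gives the initial weight $w=1$.

In iteration 1 the fixed variables jump to their values and cancel in every row. All other variables stay at zero. The denominator in (2) vanishes, so the trial is accepted, and $y=s_1b$. The auxiliary duals are zero now and in all later iterations.

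A restart follows, with $d_y=e_ys_1\|b\|\ge1$ and $d_x=e_xP\sqrt{2+n\chi}\ge1$. The new normalized weight is thus $w(\theta,\alpha)$.

Either parameter can produce any weight in $[w_*,1.005w_*]$. For $\theta$, this follows from $w(\theta,1)=w_*^{2\theta}$ once $P$ is large. For $\alpha$, we have $\chi(1)=1.5+o(1)$ and $\chi(3/2)<1.46$, so $w(\frac12,\frac32)>1.005w_*$.

From now on $w$ lies in this interval, and $x$ omits the fixed variables. Every later trial with a positive denominator in (2) satisfies
$$\rho:=\frac{\bar\eta}\eta=\frac{\|\Delta x\|_2^2/s^2+\|r\|^2}{2\langle r,A\Delta x\rangle}.\tag{9}$$

### Step 5: The choice of $P$

We take $P$ sufficiently large in terms of $M$ and $H$, which makes $w_*$ as small as needed. The notation $O^*(\cdot)$ hides constants that are independent of $P$. By (2) and $\bar\eta\ge1/\|K\|_2$, all normalized step sizes lie in $[0.05/(n+m),\,2^H]$.

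By induction, the following hold from the first restart through iteration $H$:

- $y=s_1b+O^*(w_*)$;
- the parked variables are zero;
- the weight remains $w$.

Indeed, (8) changes $y$ by $O^*(w_*)$ in each iteration, and averaging preserves the estimate. Parked variables have reduced cost at least $4R-\Lambda G-O^*(w_*)>0$. Every later restart has $d_y=O^*(w_*)<10^{-12}$.

All variables are boxed, so $\mathtt{dfeas}=0$. With $\lambda_i=c_i-\langle A_i,y\rangle$, we have
$$\mathtt{gap}=\Big|\langle y,b-Ax\rangle+\min_{x'\in X}\lambda^\top(x'-x)\Big|,\qquad\mathtt{kkt}^2=(w/e_x)^2\|b-Ax\|^2+\mathtt{gap}^2.\tag{10}$$
Active variables have $\lambda_i=O^*(w_*)$. Hence
$$\mathtt{kkt}=s_1|\langle b,b-Ax\rangle|+O^*(w_*).\tag{11}$$
The gap is $O^*(1)$, while the full objective value is at least $2P$. So the gap test always passes. By (7),
$$\text{an iterate terminates the run if and only if }\ \mathtt{pfeas}\le0.65\sqrt R.\tag{12}$$

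### Step 6: Iterations $2,\dots,h-1$

Let $\mathcal W$ be the set of weights $w\in[w_*,1.005w_*]$ for which
$$z^{(1)}(w):=s_1^2\gamma_hG\beta(1-w_*/w)\in I_1.$$
Since $s_1^2G\ge8n^7$ and $\beta\ge1/3$, the set $\mathcal W$ is a compact interval that is mapped onto $I_1$. On it, $\beta(1-w_*/w)<1/3$. By (4), this gives
$$w\beta_k<w_*\beta\qquad(k\le h-2).\tag{13}$$
Fix $w\in\mathcal W$. We claim that iteration $k+1$, for $1\le k\le h-1$, starts from
$$x=0,\qquad y=s_1(1+w\beta_k)b,\qquad s=s_1\gamma_{k+1}.$$

This holds for $k=1$. If it holds for some $k\le h-2$, then (13) makes the reduced costs positive. So $x$ stays at zero, the first trial is accepted with $\bar\eta=\infty$, and $y$ becomes $s_1(1+w\beta'_{k+1})b$.

It remains to check the restarts. Let $x^{\max}$ have the active variables at their upper bounds and the parked ones at zero. Then
$$\langle b,Ax^{\max}\rangle\le2Ra_0+2nG<2R+8nG=\|b\|^2.\tag{14}$$
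At $x=0$ and $y=s_1(1+wt)b$ with $t\ge0$, formula (10) gives
$$\mathtt{gap}=s_1(1+wt)\|b\|^2-s_1(wt-w_*\beta)^+\langle b,Ax^{\max}\rangle.$$
By (14), the KKT error is strictly increasing in $t$. The candidate is therefore always the average, and no KKT restart occurs. This is exactly the recursion of Step 1, which proves the claim. None of these iterations terminates, because $\mathtt{pfeas}\ge\sqrt R$.

### Step 7: The line search in iteration $h$

For a trial with step size $s$, put $z=ss_1G\beta(1-w_*/w)$. The first trial has $z=z^{(1)}(w)\le2$ and $s\ge1/n$. Since $s/z$ is constant during the search, every trial has $s\ge z/(2n)$.

By (8), each active gate equals the minimum of $z$ and its upper bound. The base variable equals $a=\min\{a_0,\Lambda z\}$. On the three row types,
$$Ax'=(a+f,\ a-f,\ \sigma),\qquad f=f_\Sigma(z),\qquad\sigma=\textstyle\sum_ix'_i\le2n.$$

Suppose $\Lambda z\ge0.06$. Then $s\ge0.03n^{-4}$, so $\|x'\|_2^2/(s^2R)=O(n^{-3})$. Also $R'Q^2/R=64n^{-2}$. Dividing the numerator and denominator of (9) by $2R$ gives
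$$\rho=\frac{(1-2a)^2+4f^2+O(n^{-2})}{2a(1-2a)-4f^2+O(n^{-2})}.$$
We use this in two cases: $a=a_0$ with $0\le f\le0.21$, and $0.06\le a\le a_0$ with $f=0$. In both, the denominator exceeds a positive absolute constant. Since $n\ge M$,
$$|\rho-F(a,f)|\le\zeta.\tag{15}$$

Suppose the $j$-th trial lies in an unmarked cell of $I_j$. Then $z\ge1/M$, so $a=a_0$. By (G2), (6) and (15), we have $\rho\le1-\zeta$. The trial is rejected, and
$$z^{(j+1)}=(1-\delta_j)\,\rho\,z^{(j)}.$$
By (G2) and (G4), the quantities $f$, $\sigma$ and $\|x'\|_2$ are exactly the same for all $\Sigma$ that leave this cell unmarked. The same is therefore true of $z^{(j+1)}$.

If $z^{(j)}$ is the left endpoint of the cell, then $\rho\le1-7\zeta$, and
$$z^{(j+1)}\le(1-\delta_j)(1-7\zeta)(1+\zeta)z_j\le z_{j+1}.$$
If it is the right endpoint, then $\rho\ge1-4\zeta$, and
$$z^{(j+1)}\ge(1-\delta_j)(1-4\zeta)z_j\ge(1+\zeta)z_{j+1}.$$

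**Claim.** *For every $(d_1,\dots,d_J)\in\{0,\dots,M-1\}^J$ there is $w\in\mathcal W$ such that, for $\Sigma=\emptyset$, the $j$-th trial lies in $C_{j,d_j}$ for all $j\le J$.*

Suppose we have a compact interval of weights on which the first $j-1$ trials lie in their prescribed cells, and on which $z^{(j)}$ is continuous with image containing $I_j$. For $j=1$, the interval $\mathcal W$ qualifies. By continuity, some compact subinterval has image exactly $C_{j,d_j}$. On that subinterval $z^{(j+1)}$ is continuous. For $j<J$, the two endpoint estimates show that its image contains $I_{j+1}$. The claim follows by induction.

### Step 8: The outcome of the run

Fix a weight given by the claim, and let $\Sigma$ be arbitrary.

**Case 1: some $C_{j,d_j}$ is marked.** The search agrees with the search for $\Sigma=\emptyset$ until it reaches the first such cell. There (G3) and (15) give $\rho>1$, so the trial is accepted.

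The entries of $b-Ax'$ are $0.55+o(1)$ on type 1 rows and $0.95+o(1)$ on type 2 rows. Taking the row factors into account,
$$\mathtt{pfeas}^2\le R(0.55+o(1))^2+2R\cdot2^{-2048}+R'Q^2<0.65^2R.$$
By (12), the run stops at iteration $h$.

**Case 2: no $C_{j,d_j}$ is marked.** The first $J$ trials are rejected. All later trials have $z<z_J$, and so $f=0$ by (G1).

We have $F(a,0)=(1-2a)/(2a)$. By (15), a trial with $0.06\le a\le0.2$ is accepted. A trial with $a>0.2$ has $\rho\ge0.9$, so a rejection multiplies $z$ by at least $0.3$. Thus $\Lambda z\ge0.06$ throughout, and (15) remains valid.

The search ends by Lemma 3.1. Acceptance requires $F(a,0)\ge1-\zeta$, so the accepted point $x^h$ and its step size $s$ satisfy
$$0.06\le a\le\frac1{4-2\zeta}<a_0,\qquad s\ge0.03n^{-4}.\tag{16}$$

Call a state *stalled* if $x=x^{\max}$ and all active reduced costs are negative. We show that iteration $h+1$, started from the $h$-th iterate, produces a stalled state.

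Since $f=0$, every active column satisfies $\langle A_i,b-2Ax^h\rangle\ge R'(Q-4n)=G/2$. After iteration $h$, its reduced cost is therefore at most $-swG/2$. The next step size is at least $s/3$. Before projection, each active variable thus increases by at least $s^2G/6=\Omega(n)>2$. So the trial point is $x^{\max}$.

Put $e=a_0-a\in(0,0.2]$. By (G1), on row types 1 and 2 the entries of $A\Delta x$ equal $e$, and those of $r$ equal $1-a_0-e$. The denominator of (9) is positive. The numerator minus the denominator is at least
$$2R\big((1-a_0-e)(1-a_0-3e)-o(1)\big)>0.$$
So the trial is accepted. Also $\langle A_i,r\rangle>0$ for every active column, so the new state is stalled.

From a stalled state, $x$ does not move and the trial is accepted. The next state is again stalled, because $\langle A_i,b-Ax^{\max}\rangle>0$ for active columns. Averages of stalled states are also stalled.

We now check that restarts do not disturb this sequence. An inner loop consisting of iteration $h$ alone has that iterate as its candidate. An inner loop that starts after iteration $h$ has a stalled candidate. This leaves an inner loop that contains iteration $h$ and at least one other iteration.

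By (14) and (16),
$$0<\langle b,Ax^h\rangle<\langle b,Ax^{\max}\rangle<\|b\|^2,$$
with gaps bounded below independently of $P$. The averaging weights are also bounded below independently of $P$. At any iteration $k\ge h$ of such a loop, the current iterate therefore has a larger value of $\langle b,Ax\rangle$ than the average, by a margin independent of $P$. By (11), the current iterate is the candidate. A restart then leaves the state unchanged.

Every iterate from $h$ to $H$ thus has type 1 residual at least $1-a_0>0.7$. By (12), the run uses all $H$ iterations.

### Step 9: Shattering

For $j\le J$ and $i\le\log_2M$, let $\Sigma_{j,i}$ consist of the cells $C_{j,d}$ for which bit $i$ of $d$ is $1$. By Steps 4, 7 and 8, every sequence $(d_1,\dots,d_J)$ is selected by some $\theta$ with $\alpha=1$, and also by some $\alpha$ with $\theta=1/2$. The LP for $\Sigma_{j,i}$ then has cost $h$ if bit $i$ of $d_j$ is $1$, and cost $H$ otherwise.

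These $J\log_2M$ LPs therefore realize every vector with entries in $\{h,H\}$. For $N\ge H^C$ with $C$ large enough, we can choose $M$ with $\log M=\Theta(\log N)$ so that the LPs lie in $\mathcal X_N$. By (5), $J\log_2M=\Omega(D\log N)$. ∎
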